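# Inferring Reward Machines in Stochastic Environments: A Dichotomy between Replay and Passive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active methods for inferring reward machines take membership queries from the $L^\star$ algorithm and ask an agent to carry them out. In a stochastic environment, the agent may fail to produce the requested word. We determine when this matters. Every finite environment, paired with any finite-memory policy whose rewards are to be predicted, falls into one of two classes, separated by a decidable condition. In the first, the reward function of every probabilistic reward machine can be inferred in polynomial time. In the second, inferring even a deterministic machine is equivalent to learning finite automata from uniformly random examples with no queries. The equivalence is unconditional, and the latter problem is intractable under standard cryptographic assumptions. An arbitrarily small fixed probability of slipping can move an environment from the first class to the second. We also give nearly matching bounds on the cost of slipping, assuming the hardness of noisy parity, and extend the barrier from inference to control.

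## 1 Introduction

A reward machine describes a history-dependent reward by a finite automaton that reads labels emitted by the environment (Toro Icarte et al. 2018). When the machine is unknown, a natural approach is to infer it actively. Automata are hard to learn from examples alone (Kearns and Valiant 1994), but $L^\star$ learns them in polynomial time once membership queries are added (Angluin 1987). Several algorithms therefore use reinforcement learning (RL) to steer the environment along each queried word (Gaon and Brafman 2020; Rens et al. 2021; Xu et al. 2021).

Dohmen et al. (2022) extend this approach to *probabilistic reward machines* (PRMs) and give a guarantee of convergence in the limit. They single out the indirect nature of membership queries as a main challenge. Their method does well when labels describe actions and can struggle when labels describe states. They suggest that an oracle for the language of the environment would help. This leaves open the question on which the whole approach rests: in which environments do queries keep their power?

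We answer it for all finite environments and finite-memory policies. Informally, a policy's behavior is *replayable* if, after a transient phase, the agent could force any label sequence that the policy might produce.

- **Replay suffices.** In the replayable case, the reward function of any PRM can be inferred in polynomial time. Neither reward-determinism nor a separation between states is needed.
- **Without replay, queries do not help.** In every other case, deterministic reward machines can be inferred in polynomial time if and only if deterministic finite automata (DFAs) can be learned passively under the uniform distribution. This holds for learners that know the environment completely and react to each slip as it occurs. No oracle for the environment's language can therefore remove the barrier.
- **Retrying is nearly optimal.** With slip probability $\eta$ and episodes of length $T$, repeating each query until it succeeds costs a factor $2^{O(\eta T)}$. Any learner yields, with polynomial overhead, an algorithm for noisy parity in dimension $\Omega(\eta T)$.
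- **The barrier extends to control.** It applies even to tasks in which an optimal policy acts at random until the last step.

The second statement is the main one. Its difficulty is that an adaptive agent keeps real influence over a noisy trace: no fixed function of the trace is unbiased against all agents (Santha and Vazirani 1986). We hide a hash function in the machine, but the rewards may reveal it, since the learner can play many more episodes than the machine has states. Our reduction therefore monitors the learner. If the learner never biases the hash, its episodes can be answered from random examples. If it does, that is already evidence that the examples are not randomly labelled. Either outcome leads to a passive learning algorithm.

### Related Work

Tappler et al. (2019) adapt $L^\star$ to sampled Markov decision processes, with convergence in the limit. Ronca and De Giacomo (2021) give polynomial bounds for regular decision processes in terms of reachability and distinguishability parameters. Lin and Zhang (2024) bound regret when the PRM is known. Allchin (2026) reports empirical difficulties with hidden automata that are hard to steer.

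The closest negative results concern other kinds of access. Angluin and Kharitonov (1995) use signatures to make exact queries useless for certain classes, an argument that cannot apply to DFAs. Bary-Weisberg, Daniely, and Shalev-Shwartz (2020) show that queries near the training examples do not help distribution-free learning of automata. Kearns et al. (1994) embed noisy parity in a probabilistic automaton that has no inputs. Our learner may attempt any word and has feedback within each query, and our reduction chooses neither the environment nor the test distribution.

We credit the ingredients of the proofs where they are used. To our knowledge, the classification and the simulation of adaptive episodes from passive examples are new.

## 2 Reward Machines and Replayable Environments

An *environment* is a tuple $M=(X,x_I,A,P,\Sigma,L)$ with finite sets of states, actions and labels, rational transition probabilities $P(x,a,x')$, and a labelling $L:X\times A\times X\to\Sigma$. The *trace* of a run is its sequence of labels. We write $p_{\min}$ for the least positive transition probability.

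**Definition 1 (PRM; Dohmen et al. 2022).** A PRM $H$ has a finite state set $Y$, an initial state, transition probabilities $\tau(y,\ell,y')$ for $\ell\in\Sigma$, and rewards $\varrho(y,\ell,y')\in[0,1]$. It is *reward-deterministic* if the state, label and reward determine the next state. We call it *deterministic* if both $\tau$ and $\varrho$ take values in $\{0,1\}$.

Let $f_H(w)$ be the expected reward on the last letter of $w$. Conditioning on the state reached after $u$ gives, for nonempty $v$,
$$f_H(uv)=\sum_{y\in Y}\alpha_y(u)\,\beta_y(v)\tag{1}$$
for suitable functions $\alpha_y,\beta_y$. Replacing rewards by indicators of their values turns an estimate of $f_H$ into an estimate of the reward distribution after each trace. That distribution is the reward function of Dohmen et al.

A *finite-memory policy* $\pi$ chooses actions from the current state and a finite memory, which it updates from the observed transitions. Both steps may be randomized, with rational probabilities. It does not read rewards. An $\epsilon$-greedy policy on the product of $M$ with a simulated hypothesis machine is an example.

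**Definition 2 (Inference).** In $\mathsf{Infer}(M,\pi)$, a learner knows $M$ and $\pi$ and receives $k,T,\varepsilon$. It plays episodes of length $T$ with an unknown PRM $H$ of at most $k$ states. Each action may depend on all states, labels and rewards seen so far; the state of $H$ is hidden. With probability at least $9/10$, the learner must output a possibly randomized predictor $\hat f$ with
$$\mathbb E_\pi\sum_{t=1}^T\bigl|\hat f(\ell_1\cdots\ell_t)-f_H(\ell_1\cdots\ell_t)\bigr|\le\varepsilon .$$
The learner is *efficient* if it and its predictor run in time polynomial in $k,T,1/\varepsilon$. The polynomial may depend on $(M,\pi)$. We write $\mathsf{Infer}_{\det}(M,\pi)$ for the restriction to deterministic machines.

The policy $\pi$ only specifies where predictions are tested. The learner need not follow it.

Let $V_x(v)$ be the largest probability with which an agent at $x$ can make the next labels spell $v$. It equals $1$ on the empty word, and
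$$V_x(\ell v)=\max_a\sum_{x':\,L(x,a,x')=\ell}P(x,a,x')\,V_{x'}(v).\tag{2}$$
Observing rewards cannot improve on this value, since the machine does not affect the environment.

Let $S_t$ be the set of all states in which some run from $x_I$ with trace $\ell_1\cdots\ell_t$ can end, under any actions. Under $\pi$, with memory $m_t$, the tuples $Z_t=(x_t,m_t,S_t,\ell_t)$ form a finite Markov chain, where $\ell_0$ is a dummy label. We keep only its reachable states, and write $S(z)$ for the third component of $z$. A *continuation* of $z$ is the word of subsequent labels along a finite path of positive probability from $z$.

**Definition 3 (Replayability).** The pair $(M,\pi)$ is *replayable* if, for every recurrent state $z$ and every continuation $v$ of $z$, some $x\in S(z)$ has $V_x(v)=1$.

If $\pi$ always gives every action positive probability, this is a property of $M$ alone. The recurrent states then project onto the bottom components of the graph of reachable pairs $(x,S)$, and the continuations are all traces from $x$.

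**Example 1.** If $M$ is deterministic, or if each label is a function of the action, every pair $(M,\pi)$ is replayable.

The *slippery environment* $M_\eta$, for $\eta\le1/2$, has states, actions and labels $\{0,1\}$. Action $a$ leads to state $a$ with probability $1-\eta$ and otherwise to $1-a$. The label is the new state. For $\eta>0$, no pair $(M_\eta,\pi)$ is replayable. In contrast, adding a coin-flipping third action to $M_0$ preserves replayability, since the other two actions can imitate it.

A slippery office gridworld is not replayable if $\pi$ keeps visiting the coffee machine and no move produces the coffee label with certainty.

## 3 An Excursus on Passive Learning

In the problem $\mathsf{Passive}$, a learner receives $n,s,\varepsilon$ and uniform examples $\xi\in\{0,1\}^n$ labelled by an unknown DFA with at most $s$ states. With probability $9/10$, it must output a predictor of error at most $\varepsilon$. Efficiency means time polynomial in $n,s,1/\varepsilon$. Daniely and Vardi (2021) show that no efficient learner exists if Goldreich's local pseudorandom generators achieve every polynomial stretch.

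A *test* for a class of labellings is an algorithm that reads labelled uniform examples. For every member of the class, its acceptance probability must exceed its acceptance probability on fair random labels by at least $1/4$.

The class *noisy parity* in dimension $d$ consists of the labellings $\langle\zeta,\xi\rangle \bmod 2$, for $\zeta\in\{0,1\}^d$, with each label flipped independently with probability $1/10$. The fastest known test takes time $2^{O(d/\log d)}$ (Blum, Kalai, and Wasserman 2003).

The next lemma combines known ideas: learning from refutation (Vadhan 2017), amplification by XOR (Boneh and Lipton 1993; Impagliazzo 1995), and boosting with a quadratic potential (Trevisan, Tulsiani, and Vadhan 2009).

**Lemma 1.** *If DFAs have a test running in time polynomial in $n$ and $s$, then $\mathsf{Passive}$ has an efficient learner.*

*Proof.* Write the target as $\phi:\{0,1\}^n\to\{-1,1\}$. The product of $\phi$ over $J$ consecutive $n$-bit strings is computed by a DFA with $2ns$ states. Let $Q$ be the number of examples that the test uses for this product. Since $Q$ is polynomial in $J,n,s$, we can choose $J$ polynomial in $n,s,1/\varepsilon$ so that $Q(1-\varepsilon)^J\le1/8$.

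View the test as having $K=QJ$ slots, each holding a labelled $n$-bit string. It concatenates the strings in groups of $J$ and multiplies their labels.

Let $g:\{0,1\}^n\to[-1,1]$ and suppose that $\mathrm{err}(g):=\mathbb E|\phi-g|/2\ge\varepsilon$. A *blurred* example is a uniform $\xi$ with a random sign of mean $(\phi(\xi)+g(\xi))/2$. It can be generated from a true example. Because $|\phi+g|/2=1-|\phi-g|/2$, a group of $J$ blurred examples gives an example within total variation $(1-\varepsilon)^J$ of a randomly labelled one. So filling all slots with true examples, rather than blurred ones, raises the acceptance probability by at least $1/8$.

Choose a slot uniformly. Fill the earlier slots with true examples and the later ones with blurred examples, and fix the test's coins at random. Let $h(\xi)\in\{-1,0,1\}$ be the output with $(\xi,+1)$ in the chosen slot, minus the output with $(\xi,-1)$. Changing that slot from blurred to true raises acceptance by $\mathbb E[h(\phi-g)]/4$. Telescoping over the slots gives
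$$\mathbb E[h(\phi-g)]\ge\alpha:=\frac1{2K}.$$

Let $g'$ be $g+\alpha h$ clipped to $[-1,1]$. Then
$$\mathbb E\|\phi-g'\|_2^2\le\|\phi-g\|_2^2-2\alpha^2+\alpha^2 .$$
Iterate from $g=0$, where the potential is $1$. The expected number of updates before $\mathrm{err}(g)<\varepsilon$ first holds is at most $\alpha^{-2}$. With probability at least $19/20$, this happens within $20\alpha^{-2}$ updates. The sign of that iterate has error below $2\varepsilon$, and fresh examples select an iterate of error at most $3\varepsilon$ with probability $19/20$. Each $h$ is the test with fixed data, so all iterates can be evaluated in polynomial time. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Answering Queries through the Environment

We first give a learner that uses replay. We then construct machines whose episodes can be simulated from passive examples when replay is impossible.

### Membership Queries by Replay

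**Lemma 2.** *Let $(M,\pi)$ be replayable, and let $w$ be the trace of a path of the chain from $Z_0$ with positive probability. If the path is in a recurrent state at time $t_0$, or if $|w|\le t_0$, then $V_{x_I}(w)\ge p_{\min}^{t_0}$.*

*Proof.* If $|w|\le t_0$, follow any run with trace $w$. Otherwise write $w=uv$ with $|u|=t_0$. Some $x\in S_{t_0}$ has $V_x(v)=1$. Follow a run with trace $u$ that ends in $x$, which succeeds with probability at least $p_{\min}^{t_0}$. Then force $v$. ∎

A successful replay returns one noisy reward. To learn from such answers, we use the sequential truncation of tensor-train decomposition and matrix-product-state tomography (Oseledets 2011; Cramer et al. 2010), with the paired-query estimator of Kushilevitz and Mansour (1993).

**Lemma 3.** *Let $\mu$ be the law of $T$ steps of a known Markov chain $Z$ with $q$ states and a fixed start. Let $F$ map paths to $[0,1]$. Suppose that for every $t,z$, the matrix $F(uv)$, indexed by pasts $u$ and futures $v$ compatible with $Z_t=z$, has rank at most $k$. Suppose an oracle returns, for any path of positive probability, an independent $[0,1]$-valued sample with mean $F$ at that path. Then in time polynomial in $q,k,T,1/\delta$ and the description of the chain, one can construct an efficiently evaluable $\hat F$ with $\mathbb E\|\hat F-F\|_{L^2(\mu)}^2\le\delta$.*

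*Proof.* Consider only pairs $(t,z)$ of positive probability. Given $Z_t=z$, the past and future are independent. Their laws $\mu^-_{t,z}$ and $\mu^+_{t,z}$ can be sampled by dynamic programming. We build orthonormal families $E_{t,z}\subset L^2(\mu^-_{t,z})$ of size at most $k$, starting with the constant $1$ at time $0$.

For each possible predecessor $z'$ of $z$ and each $e\in E_{t-1,z'}$, form the function
$$u'z\ \longmapsto\ \frac{\mathbf 1[u'\text{ ends in }z']\;e(u')}{\sqrt{\Pr[Z_{t-1}=z'\mid Z_t=z]}} .$$
By the Markov property, these at most $qk$ functions are orthonormal in $L^2(\mu^-_{t,z})$. Let $\psi(u)$ be the vector of their values, and put
$$c(v)=\mathbb E_u[\psi(u)F(uv)],\qquad C=\mathbb E_v[c(v)c(v)^\top].$$
The vector $c(v)$ is a linear image of a column of $F$, so $C$ has rank at most $k$.

Draw $u,\tilde u\sim\mu^-_{t,z}$ and $v\sim\mu^+_{t,z}$ independently. Let $r,\tilde r$ be the oracle's answers on $uv$ and $\tilde uv$. The matrix $r\tilde r\,\psi(u)\psi(\tilde u)^\top$ has mean $C$ and expected squared Frobenius norm at most $(qk)^2$. The symmetrized average $\hat C$ of $N$ copies therefore satisfies $\mathbb E\|\hat C-C\|_F\le qk/\sqrt N$.

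Let $\Pi$ project onto the top $k$ eigenvectors of $\hat C$, or onto all of them if there are fewer. Let $E_{t,z}$ consist of the corresponding combinations of the entries of $\psi$. Take a projection $\Pi^*$ of the same rank whose range contains that of $C$. Since $\operatorname{tr}\Pi\hat C\ge\operatorname{tr}\Pi^*\hat C$,
$$\operatorname{tr}C-\operatorname{tr}\Pi C\le\operatorname{tr}\bigl[(\Pi^*-\Pi)(C-\hat C)\bigr]\le\sqrt{2k}\,\|C-\hat C\|_F.\tag{3}$$

Let $W_t$ be the space of functions that have the form $\sum_{e\in E_{t,z}}e(u)g_{z,e}(v)$ on each event $Z_t=z$. Then $W_0=L^2(\mu)$. Using all entries of $\psi$ in place of $E_{t,z}$ gives exactly $W_{t-1}$, so the spaces are nested.

Let $F_t$ be the projection of $F$ onto $W_t$. The difference $\|F_{t-1}\|^2-\|F_t\|^2$ is the left side of (3) averaged over $Z_t$. Summing over $t$ gives
$$\mathbb E\|F-F_T\|^2\le Tqk\sqrt{2k/N}.$$
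On $Z_T=z$ we have $F_T=\sum_{e\in E_{T,z}}\langle F,e\rangle e$. Estimating each coefficient from $N$ more calls has variance at most $1/N$ and adds at most $k/N$ to the error. So a polynomial $N$ suffices. The result is evaluated by multiplying matrices of size at most $k\times k$ along the path.

Exact arithmetic is unnecessary. Inequality (3) tolerates a small additive error in $\hat C$ or in the maximality of $\operatorname{tr}\Pi\hat C$. We may thus use rational orthonormal vectors and evaluate the products to polynomially many bits. ∎

### Machines That Hash Their Input

**Definition 4 (Segmentation).** A *$\kappa$-segmentation* is a DFA that reads the trace and declares certain times to be *cuts*. A *block* is the word between two consecutive cuts, or between time $0$ and the first cut. We require that for every agent, every history ending at time $0$ or at a cut, and every word $u$, the next block is completed and equals $u$ with probability at most $\kappa$.

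In $M_\eta$, cutting every $B$ steps gives a $(1-\eta)^B$-segmentation. In general an agent may be able to avoid randomness, so cuts must wait until it has been exposed to some.

**Lemma 4.** *If $(M,\pi)$ is not replayable, there are constants $\rho<1$, $p_*>0$ and $C_*\in\mathbb N$ with the following property. For every $\lambda\ge1$ there is a $\rho^\lambda$-segmentation with $O(\lambda)$ states under which, for every $n$, the policy $\pi$ completes $n$ blocks within $C_*n\lambda$ steps with probability at least $p_*$.*

*Proof.* Choose a recurrent $z$ and a continuation $v$ with $\rho:=\max_{x\in S(z)}V_x(v)<1$. An *occurrence* is an interval of the trace that spells $v$ and starts immediately after a time $t$ with $S_t=S(z)$. Scan from left to right, and mark the end of each occurrence that is disjoint from those already marked. Cut at every $\lambda$-th mark. A DFA needs only a constant-length window of labels and sets $S_t$, the capped time since the last mark, and a counter modulo $\lambda$.

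Fix a history ending at time $0$ or at a cut, and a possible next block $u$. It contains $\lambda$ disjoint occurrences. If the trace agrees with $u$ up to the start of one of them, the environment is then in $S(z)$. The conditional probability of agreeing through that occurrence is therefore at most $\rho$. Multiplying gives $\rho^\lambda$.

Under $\pi$, the chain is at $z$ at some fixed time with probability $p_0>0$. Fix a path from $z$ that spells $v$. The time needed, starting from $z$, to traverse this path once and come back to $z$ has a finite mean $c$, because the recurrent class is finite. By Markov's inequality, $n\lambda$ disjoint occurrences appear within $2cn\lambda$ further steps with probability at least $1/2$. Greedy marking finds a largest family of disjoint occurrences, so we can take $p_*=p_0/2$. ∎

Fix a segmentation and integers $T,n,b$. A *seed* is a function $\sigma:\{1,\dots,T\}\times\Sigma\to\mathbb F_2^b$. The *hash* of a block is $\sum_t\sigma(t,\ell_t)$, summed over its positions. Two distinct blocks with the same starting time involve different sets of pairs $(t,\ell_t)$. Under a uniform seed, their hashes therefore agree with probability exactly $2^{-b}$.

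**Definition 5 (Hashed game).** Let $\phi:\{0,1\}^{nb}\to[0,1]$. An episode is *complete* if it has at least $n$ cuts by time $T$. In the game $G(\phi,\sigma)$, the reward at the $n$-th cut is a bit with mean $\phi(\xi)$, where $\xi$ concatenates the hashes of the first $n$ blocks. All other rewards are $0$. The *null game* has $\phi\equiv1/2$ and does not depend on $\sigma$.

### A Passive Teacher

Let $D$ be an algorithm that plays episodes and then accepts or rejects, within time $Q\ge T$ on every transcript. Put
$$\theta=\frac1{100Qn},\qquad N=\lceil2^b\theta^{-4}\rceil .$$
Algorithm 1 simulates $D$ and $M$ while arranging that each episode hashes to a given example.

> **Algorithm 1: Passive teacher**
>
> *Input:* examples $(\xi_i,y_i)$ for $i\le Q$, where $\xi_i=\xi_{i1}\cdots\xi_{in}$ and $\xi_{ij}\in\mathbb F_2^b$.
>
> Draw a uniform seed. Simulate episode $i$ in stages $j=1,\dots,n$:
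>
> 1. Make $N$ copies of the current configuration of $D$ and $M$. Run them independently, with zero rewards, to the next cut or to step $T$. Suspend each copy before the reward of that step. If step $T$ was already reached, the copies do not move.
> 2. Tag each copy that completed a new block with that block's hash. Give every other copy a fresh uniform tag.
> 3. Call the pool *unbalanced* if the empirical distribution of its tags is more than $\theta$ from uniform in total variation. If it is, halt and accept.
> 4. Continue from a uniformly chosen copy with tag $\xi_{ij}$. If there is none, halt and accept.
>
> After stage $n$, deliver $y_i$ if the episode is complete and $0$ otherwise. Finish the episode with zero rewards. When $D$ halts, return its answer.

The second-moment bound below is that of the leftover hash lemma (Impagliazzo, Levin, and Luby 1989). Pietrzak (2009) studies the related question of weak pseudorandom functions on imperfectly random inputs.

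**Lemma 5.** *Suppose that $2^b\kappa\le\theta^4$. Give Algorithm 1 independent examples with $\xi_i$ uniform and $y_i$ a bit of mean $\phi(\xi_i)$. It runs in time polynomial in $Q,n,2^b$ and the size of the segmentation, and:*

1. *For every $\phi$, it accepts with probability at least $\Pr[D\text{ accepts in }G(\phi,\sigma)]-0.01$, where $\sigma$ is uniform.*
2. *For $\phi\equiv1/2$, it accepts with probability at most $\Pr[D\text{ accepts in the null game}]+0.02$.*

*Proof.* The time bound is immediate. Define an *ideal process* that forms the same pools and tags but never halts early. It always continues from a copy chosen uniformly among all $N$. In a complete episode it delivers a bit whose mean is $\phi$ of the selected tags. A uniformly chosen member of a pool of independent continuations is an ordinary continuation. Hence the selected history is distributed exactly as a play of $G(\phi,\sigma)$.

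Couple the two processes up to the first unbalanced pool. At stage $(i,j)$, the value $\xi_{ij}$ is uniform and independent of everything used so far; in particular, $y_i$ has not been used. The algorithm thus selects a uniform tag, while the ideal process selects a tag from the pool's empirical distribution. Given the tag, both select a uniform copy with that tag. On a balanced pool the choices can therefore be coupled to agree, except with probability $\theta$. This includes the event that the requested tag is absent. If the selected tags agree, the rewards have the same conditional law and can be coupled too.

There are at most $Qn$ stages, so the coupling fails with probability at most $0.01$. If it does not fail, the algorithm accepts exactly when the ideal process meets an unbalanced pool or ends with $D$ accepting. This proves the first claim.

For the second claim we bound the probability of an unbalanced pool in the ideal process. When $\phi\equiv1/2$, neither selections nor rewards depend on the tags. All copies at all stages are therefore independent of $\sigma$.

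Fix a stage. Given its starting configuration, two different copies complete the same block with probability at most $\kappa$. In every other case their tags agree with probability $2^{-b}$. So the empirical distribution $\hat p$ of the tags satisfies
$$\mathbb E\sum_h\bigl(\hat p(h)-2^{-b}\bigr)^2=\mathbb E\sum_h\hat p(h)^2-2^{-b}\le\frac1N+\kappa .$$
By Cauchy–Schwarz, its expected total variation from uniform is at most $\frac12\sqrt{2^b(1/N+\kappa)}\le\theta^2$. The pool is thus unbalanced with probability at most $\theta$. A union bound over the stages adds $0.01$. ∎

## 5 Classification, Cost, & Control

We now prove the dichotomy and determine the complexity of its criterion. We then quantify the effect of slipping and turn to policy optimization.

**Theorem 1.** *Let $M$ be any environment and $\pi$ any finite-memory policy.*

1. *If $(M,\pi)$ is replayable, then $\mathsf{Infer}(M,\pi)$ has an efficient learner.*
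2. *Otherwise, $\mathsf{Infer}_{\det}(M,\pi)$ has an efficient learner if and only if $\mathsf{Passive}$ does. Moreover, an efficient learner for reward-deterministic PRMs yields a polynomial-time test for noisy parity.*

*Proof.* A path of $Z$ can be sampled in polynomial time from its conditional law given its trace. For the upper bounds it therefore suffices to predict from paths.

*The replayable case.* The probability that a finite chain is in a transient state decays geometrically. Choose $t_0=O(\log(2T/\varepsilon))$ so that this probability is at most $\varepsilon/(40T)$ at time $t_0$.

For each $t\le T$, let $F$ be $f_H$ of the trace on paths of length $t$. If $t>t_0$, multiply it by the indicator that $Z_{t_0}$ is recurrent. Wherever the path is split, this indicator depends on only one side. By (1), $F$ meets the rank condition of Lemma 3.

To answer an oracle call, return $0$ if the indicator vanishes. Otherwise run the optimal policy from (2) until an episode starts with the requested trace, and return the reward at step $t$. This policy ignores rewards, so the answer has the correct mean. By Lemma 2, a call takes at most $p_{\min}^{-t_0}$ episodes in expectation, which is polynomial in $T/\varepsilon$.

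Apply Lemma 3 with $\delta=(\varepsilon/(40T))^2$. The expected error, summed over $t$, is at most $\varepsilon/20$. Stop the algorithm at twenty times the bound on its expected running time. Two applications of Markov's inequality give success probability at least $9/10$.

*From inference to passive learning.* Suppose $(M,\pi)$ is not replayable and an efficient learner exists. We construct a test for $s$-state DFAs on $n$ bits. Let $\phi$ be $1$ on accepted words and $0$ on rejected words. To treat noisy parity at the same time, we also allow the values $9/10$ and $1/10$; a parity has a DFA with $O(n)$ states.

Take the segmentation of Lemma 4, with $\lambda$ to be chosen, and set $b=1$ and $T=C_*n\lambda$. For every seed, $G(\phi,\sigma)$ is implemented by a machine with $k=O(T\lambda ns)$ states. It stores the time, the state of the segmentation, the number of cuts, the running hash bit and the state of the DFA. It feeds the hash bit to the DFA at each cut. At the $n$-th cut it moves to one of two sinks, with reward $0$ or $1$; it also enters a sink if time runs out. The machine is deterministic in the noiseless case and reward-deterministic in the noisy case.

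Let $D$ run the learner with $\varepsilon=p_*/100$, enforcing the time bounds on the learner and its predictor. It then plays $\lceil5/p_*\rceil$ episodes of $\pi$. It accepts if at least one is complete and, in the first complete one, the prediction at the $n$-th cut, rounded to a bit, equals the reward.

In the null game, $D$ accepts with probability at most $1/2$. In $G(\phi,\sigma)$, suppose the learner succeeds. Its expected error conditioned on a complete episode is at most $\varepsilon/p_*=1/100$. Rounding disagrees with the DFA only if the error is at least $2/5$, which has probability at most $1/40$. The reward disagrees with the DFA with probability at most $1/10$. So for every seed, $D$ accepts with probability at least
$$\tfrac9{10}\,(1-e^{-5})\,\tfrac78>0.78 .$$

The time bound $Q$ of $D$ is polynomial in $n,s,\lambda$. We can therefore choose $\lambda=O(\log(2ns))$ with $2\rho^\lambda\le(100Qn)^{-4}$. By Lemma 5, Algorithm 1 accepts with probability at least $0.77$ on examples labelled by $\phi$, and at most $0.52$ on random labels. It is thus a polynomial-time test. This proves the claim about noisy parity, and Lemma 1 gives the claim about $\mathsf{Passive}$.

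*From passive learning to inference.* Let $\Delta\ge2$ be a common denominator of the transition probabilities of $Z$. Encode each transition by $a$ groups of $\lceil\log_2\Delta\rceil$ bits. The first group with value below $\Delta$ selects the transition through a fixed table. If there is no such group, the encoding is invalid.

For a deterministic machine, the reward at step $t$ is computed from these bits by a DFA with $O(ka)$ states, which outputs $0$ on invalid encodings. Run $\pi$ and sample a uniform valid encoding of the observed path. The resulting labelled example is within total variation $T2^{-a}$ of a uniform one.

For each $t\le T$, run the passive learner with error $\varepsilon/(2T)$. Reduce its failure probability to $1/(20T)$ by repetition and validation. This uses a number of examples polynomial in $k,T,a,1/\varepsilon$. So some $a=O(\log(2kT/\varepsilon))$ makes the total deviation of the training data at most $1/20$ and ensures $T2^{-a}\le\varepsilon/(2T)$. Predicting on a sampled encoding of the path solves $\mathsf{Infer}_{\det}(M,\pi)$. ∎

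The barrier is computational. There are only $2^{O(k\log k)}$ deterministic machines, so any machine consistent with polynomially many episodes of $\pi$ predicts well.

Reward machines in applications often ignore a *blank* label, on which they stay in place and pay nothing. Such machines cannot count time steps, but they can still be hard to infer.

**Corollary 1.** *Suppose that, with positive probability, $\pi$ produces a non-blank label $c$ infinitely often. Suppose also that, from every state and for every agent, the next non-blank label is $c$ with probability at most some $\rho<1$. Then the conclusions of Theorem 1(2) hold for machines that ignore blanks.*

*Proof.* Erase blanks from the trace, cut at every $\lambda$-th $c$, and index the seed by positions in the erased trace. Any given erased block has probability at most $\rho^\lambda$. Some recurrent state has label $c$, so the return-time argument of Lemma 4 applies. Lemma 5 uses only the bound on block probabilities and the collision probability of distinct blocks, and both still hold. The machine built in Theorem 1 now ignores blanks, and the rest of the proof is unchanged. ∎

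**Theorem 2.** *Deciding whether a given pair $(M,\pi)$ is replayable is PSPACE-complete.*

*Proof.* States of $Z$ have descriptions of polynomial size, so reachability and recurrence are decidable in polynomial space. Let $U(v)=\{x:V_x(v)=1\}$. By (2), $x\in U(\ell v)$ exactly when some action at $x$ surely emits $\ell$ and moves into $U(v)$. Guess a path of $Z$ backwards while maintaining $U(v)$ for its trace $v$. Accept on finding a reachable recurrent $z$ with $S(z)\cap U(v)=\emptyset$. This decides non-replayability in nondeterministic polynomial space, which equals PSPACE.

Universality of binary nondeterministic automata with all states final is PSPACE-complete (Kao, Rampersad, and Shallit 2009). Given such an automaton, let the initial state of $M$ offer two moves, both labelled $\#$. The first enters a component that emits fair bits forever. The second enters the automaton, whose transitions become deterministic actions labelled by their letters. Unused actions lead to a sink labelled $\#$. Let $\pi$ take the first move.

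If the automaton is universal, it can read $uv$ for all $u,v$. After any trace $\#u$, some state in the current set can then force $v$, so the pair is replayable. If it cannot read some $u$, then after $\#u$ the set lies in the random component forever, where no bit can be forced. ∎

We next let the slip probability be part of the input.

**Theorem 3.** *Consider $M_\eta$ for rational $0<\eta\le1/2$, with the uniform policy.*

1. *Inference for all PRMs takes time $4^{\eta T}$ times a polynomial in $k,T,1/\varepsilon$ and the bit length of $\eta$.*
2. *Suppose a learner for reward-deterministic PRMs and its predictor take time $Q$ when $k=2T+2$ and $\varepsilon=1/100$. Then noisy parity in dimension $d=\lfloor\eta T/28\rfloor$ has a test with running time polynomial in $Q$, $T$ and the bit length of $\eta$.*

*Proof.* Every word of length at most $T$ can be produced with probability at least $(1-\eta)^T\ge4^{-\eta T}$. The first claim follows from Lemma 3 as in Theorem 1.

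For the second claim, use the algorithm $D$ from Theorem 1 with $p_*=1$. Enlarge $Q$ polynomially so that it bounds the time of $D$ and $Q\ge\max(T,100)$. Set
$$b=\lceil\log_2Q\rceil,\qquad B=\lceil13b/\eta\rceil\le14b/\eta,\qquad n=\lfloor T/B\rfloor .$$
If $n=0$, then $d\le b/2$, and exhaustive search over parities is fast enough. Otherwise $nb\ge Tb/(2B)\ge d$, and we pad the examples to length $nb$ with random bits.

Cut every $B$ steps, so that every episode is complete. Since $\kappa=(1-\eta)^B\le2^{-13b}$ and $\theta\ge Q^{-3}\ge2^{-3b}$, we have $2^b\kappa\le\theta^4$.

Write the secret as $\zeta_1\cdots\zeta_n$ with $\zeta_j\in\mathbb F_2^b$. The parity of the hashes is
$$\sum_{t\le nB}\bigl\langle\zeta_{\lceil t/B\rceil},\,\sigma(t,\ell_t)\bigr\rangle \bmod 2 .$$
A machine needs only the time and one bit to compute it, and two sinks for the noisy reward. So $2T+2$ states suffice. Lemma 5 gives a test exactly as in Theorem 1, and $2^b\le2Q$ gives the time bound. ∎

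If noisy parity requires time $2^{\Omega(d/\log d)}$, the exponent in the first claim is optimal up to a logarithmic factor. Inference then takes polynomial time when $\eta T=O(\log T)$ and superpolynomial time when $\eta T=\omega(\log T\log\log T)$.

One might hope to act well without inferring the machine. To separate this question from exploration, we use a class of tasks in which exploration is trivial. A *last-step task* is a deterministic machine that pays only at step $T$ and has an optimal policy whose first $T-1$ actions are uniformly random.

**Theorem 4.** *In $M_0$, an $\varepsilon$-optimal policy for an unknown $k$-state last-step task can be found with probability $9/10$ in time polynomial in $k,T,1/\varepsilon$. For each fixed rational $0<\eta<1/2$, this is possible in $M_\eta$ if and only if $\mathsf{Passive}$ has an efficient learner. In both statements the output policy must run in polynomial time.*

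*Proof.* Given a predictor with error $\varepsilon/2$ under the uniform policy, act uniformly for $T-1$ steps. After the trace $u$, aim for the label $\ell$ with the larger $\hat f(u\ell)$. The loss is at most $\sum_\ell|\hat f(u\ell)-f_H(u\ell)|$, whose mean is at most $\varepsilon$. Theorem 1 gives both upper bounds.

Conversely, let $\phi$ be computed by an $s$-state DFA on $n$ bits. Cut every $B$ steps, and set $b=1$ and $T=nB+1$. Consider the machine that computes $y=\phi(\xi)$ from the first $n$ hashes and pays $\mathbf 1[\ell_T=y]$ at step $T$. Its size is polynomial in $n,s,B$. No policy earns more than $1-\eta$, and acting uniformly before aiming for $y$ attains this value. It is therefore a last-step task.

Let $D$ play the hashed game and run the assumed algorithm with $\varepsilon=(1/2-\eta)/2$, enforcing its time bounds. It withholds each reward $y$ and reports $\mathbf 1[\ell_T=y]$ at step $T$ instead. It then runs the output policy in the same way for a large constant number of episodes, and accepts if the average reported reward exceeds $1/2+\varepsilon/2$.

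In $G(\phi,\sigma)$, an $\varepsilon$-optimal policy earns at least $1/2+\varepsilon$. In the null game, the reported rewards are independent fair bits. So $D$ accepts with probability at least $0.78$ in the former and at most $1/2$ in the latter. Choose $B=O(\log(2ns))$ with $2(1-\eta)^B\le\theta^4$. Lemma 5 gives a polynomial-time test, and Lemma 1 gives an efficient passive learner. ∎

## 6 Conclusion

Queries carried out by an RL agent support efficient inference of arbitrary reward machines when the traces of interest can be replayed. In every other case, inference is as hard as learning automata with no queries. This gives a worst-case counterpart to the gap between action labels and state labels that Dohmen et al. observed.

The classification is unconditional, while the intractability of its second class rests on cryptographic assumptions. It concerns fixed environments, finite-memory test policies and worst-case machines. Typical machines may be easier, as recent work on random automata suggests (Cheng 2026). Extending the classification to policies with unbounded memory remains open.
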